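# The Cost of Learning Contraction Metrics without Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contraction metric is defined by a matrix inequality in the Jacobian of the dynamics. For unknown dynamics, Boffi, Tu, Matni, Slotine and Sindhwani learn such a metric from pairs of nearby trajectories, and each pair reveals the Jacobian in only one direction. We determine what this costs. Suppose that each of $n$ random trajectories in $\mathbb R^p$ comes with $m$ infinitesimal perturbations, and that the learned metric must satisfy the matrix inequality along most trajectories. For $m$ up to a constant fraction of $p$, every algorithm needs
$$\log n\gtrsim p\rho^{-m}+\log p\cdot\log(p/m),$$
where $\rho>1$ is an explicit function of the margin. We give an algorithm that attains this bound, with the same $\rho$, up to a factor $m^4$ in the first term. The lower bound allows adaptively chosen perturbations and holds for a class of only two metrics. It rests on an exact linear identity between the laws of matrix–vector products with different spectra.

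## 1 Introduction

Contraction analysis [15] proves that the trajectories of a system converge to one another by exhibiting a Riemannian metric in which every infinitesimal displacement shrinks. Checking a candidate metric requires the Jacobian of the dynamics. On a physical system or a black-box simulator, the Jacobian is usually unavailable.

Boffi et al. [3] work around this difficulty by sampling a random initial condition together with one small random perturbation. They require the distance between the two resulting trajectories to decrease in the candidate metric. For a class with $k$ parameters, their theory bounds by $\tilde O(k/n)$ the probability that a new pair violates this requirement.

A metric can shrink almost every displacement and still expand a few. To pass from most directions to all directions, Theorem 5.2 of [3] covers the state space with balls and the sphere of directions with caps. Both coverings have a cost exponential in the dimension. The first is unnecessary if a guarantee for most initial conditions is enough. The second is caused by the missing Jacobian, and it is absent from their result for known dynamics. Their paper leaves lower bounds open.

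**Contributions.** Is the exponential cost of the second covering an artifact of the analysis, or of the algorithm? If it is neither, how many perturbations of each trajectory does it take to remove it?

We answer both questions with upper and lower bounds on the number of trajectories needed when each trajectory has $m$ perturbations. If the certificate condition is bounded by $B$ and can be met with margin $\gamma$, the answer is governed by
$$\rho:=\frac{\sqrt B+\sqrt\gamma}{\sqrt B-\sqrt\gamma}.\tag{1.1}$$

| Perturbations per trajectory | Worst-case number of trajectories |
|---|---|
| $m$ constant, including the pairs of [3] | $\exp(\Theta(p))$ |
| $m\sim a\log_\rho p$ with $0<a<1$ | $\exp(p^{1-a+o(1)})$ |
| $2\log_\rho p\le m\le cp$ | $p^{\Theta(\log(p/m))}$ |
| $cp\le m\le p$ | at most $p^{O(1)}$ |

For pairs, no algorithm avoids the exponential cost. Each further perturbation divides the *exponent* by about $\rho$, until the cost reaches a quasi-polynomial level. It becomes polynomial only when $m=\Omega(p)$, which is within a constant factor of measuring the whole Jacobian.

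The improvement requires a new algorithm. We show that enforcing the decrease condition on the data, as in [3], can need exponentially many trajectories even when $m=p/4$.

## 2 Related Work

The closest earlier results concern either scalar certificate conditions or queries to a single matrix.

**Learning certificates from data.** Our sampling model and margin condition come from Boffi et al. [3], who use the differential Lyapunov functions of Forni and Sepulchre [7]. Zhang et al. [23] extend their upper bounds to adversarial disturbances. Kenanian et al. [11] use spherical caps to turn sampled decrease conditions into guarantees for switched linear systems. Siegelmann et al. [18] bound the number of trajectories that suffice to verify a decay rate, and Koochakzadeh and Makin [13] prove minimax bounds for Lyapunov-based control from expert data. We know of no earlier lower bound on the cost of observing the Jacobian only in part.

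**Matrix–vector lower bounds.** Simchowitz, El Alaoui and Recht [19] show that detecting an outlying eigenvalue with constant success probability takes logarithmically many adaptive products. In [20] they bound the probability of *finding* a planted eigenvector by a doubly exponential expression similar to our first term. We need such a bound on the advantage in *detecting* an outlier, because a learner accumulates evidence over many trajectories. Their spiked model cannot supply it, since one query already detects the spike with inverse polynomial advantage.

Randomly rotated matrices with prescribed spectra are used in the lower bounds of [4, 5, 6]. Needell et al. [17] study semidefiniteness testing, including the gap between one-sided and two-sided tests. Halikias et al. [8] study computation without products by the transpose, which is also our situation. These works count queries to one matrix, whereas we count independent matrices, each queried $m$ times.

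**Polynomial methods.** Han et al. [9] test definiteness through the trace of a Chebyshev approximant. Li, Nguyen and Woodruff [14] and Kong and Valiant [12] estimate spectral moments without bias from random sketches. Our algorithm for large $m$ combines these ideas. The corresponding lower bound uses moment matching, as in Wu and Yang [22], and the second moment method of Ingster and Suslina [10]. Lemma 4.2 is a matrix analogue of knot insertion for B-splines [2, 16], to which it reduces for a single query.

## 3 Metric Learning Framework

### 3.1 Problem Statement

Let $\dot x=f(x)$ be an unknown $C^2$ system on $\mathbb R^p$, with $p\ge2$ and Jacobian $J$. Initial conditions are drawn from a distribution $\mathcal D$ on a compact set $X$, and the flow $\varphi_t(\xi)$ exists for $\xi\in X$ and $t\in[0,T]$. Write $\Phi_t(\xi):=\partial\varphi_t(\xi)/\partial\xi$.

Fix a rate $\lambda>0$. A metric is a $C^1$ positive definite matrix function $M$, and its *residual* is
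$$R_M(\xi,t):=\Big(\frac{d}{dt}+2\lambda\Big)\big[\Phi_t^\top M(\varphi_t)\Phi_t\big]=\Phi_t^\top\big(J^\top M+MJ+\dot M+2\lambda M\big)\Phi_t .$$
Since $\Phi_t$ is invertible, the contraction inequality holds at $\varphi_t(\xi)$ exactly when $R_M(\xi,t)\preceq0$. We therefore set
$$\mathsf{err}(M):=\mathbb P_{\xi\sim\mathcal D}\Big\{\max_{t\in[0,T]}\lambda_{\max}(R_M(\xi,t))>0\Big\}.$$
We say that $M$ *has margin* $\gamma$ if $R_M\preceq-\gamma I$ on $X\times[0,T]$.

The candidates form a class $\mathcal M=\{M_\theta:\theta\in\Theta\}$, where $\Theta$ lies in the ball of radius $B_\theta$ in $\mathbb R^k$.

**Assumption 3.1** (Regularity). On $X\times[0,T]\times\Theta$, the residual $R_{M_\theta}(\xi,t)$ has operator norm at most $B$, is $L$-Lipschitz in $t$, and is $L_\theta$-Lipschitz in $\theta$.

### 3.2 Observations and learners

A learner receives the trajectories from $n$ independent initial conditions $\xi_i\sim\mathcal D$. For each $i$, it selects $m$ vectors $v$ and receives the tangent trajectories $t\mapsto\Phi_t(\xi_i)v$. Each selection may depend on everything observed so far. From these data it can compute $v^\top R_M(\xi_i,t)v'$ for any two vectors selected at $\xi_i$. The scheme of [3] takes $m=1$ with a random unit vector $v$, and imposes $v^\top R_Mv\le-\gamma$.

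The learner returns a member of $\mathcal M$ or reports failure. It is *$(\varepsilon,\delta)$-reliable* if, for every system satisfying Assumption 3.1, the following hold together with probability at least $1-\delta$:

1. If it returns a metric $M$, then $\mathsf{err}(M)\le\varepsilon$.
2. If some member of $\mathcal M$ has margin $\gamma$, then it returns a metric.

When $J$ is known, a union bound over a net of $\Theta$ gives a reliable learner with $n=O\big((k\log(2+L_\theta B_\theta/\gamma)+\log(1/\delta))/\varepsilon\big)$. This bound has no explicit dependence on $p$.

Throughout, we fix $\lambda,T,\gamma>0$, $B\ge6\gamma$, $L\ge5B/T$ and $\varepsilon\in(0,1/3]$. The positive constants $c,C$, the constants in $O(\cdot)$, and the meaning of "large $p$" depend only on these six numbers. We write $T_j$ for the Chebyshev polynomial of degree $j$.

## 4 Lower Bound Results

Our main result shows that a small class of metrics does not make the problem easy.

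**Theorem 4.1.** *Let $p$ be large and $1\le m\le cp$. There are a full-dimensional compact set $X$, with $\mathcal D$ uniform on $X$, a constant metric $\mu I$, and two metrics $M_+,M_-$ with the following property. Any algorithm that solves either task below with probability at least $3/4$, for all systems satisfying Assumption 3.1 for the metrics involved, needs*
$$n\ge\exp\Big(c\Big[p\rho^{-m}+\log p\cdot\log\frac pm\Big]\Big).\tag{4.1}$$

*(a) Distinguish the case that $\mu I$ has margin $\gamma$ from the case $\mathsf{err}(\mu I)\ge1-1/p$.*

*(b) Given that one of $M_+,M_-$ has margin $\gamma$, return one of them with error at most $1/3$.*

*This remains true if all trajectories are observed for all $t\ge0$, and the system is known to be smoothly conjugate to $\dot x=-(\lambda+1)x$.*

An $(\varepsilon,1/4)$-reliable learner for the relevant class solves each task, so it obeys (4.1).

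The proof divides $X$ into exponentially many regions and assigns an independent $d\times d$ matrix $A$ to each, with $d\approx p/2$. The residual in a region is controlled by $A+A^\top$. A trajectory with $m$ perturbations reveals only $m+1$ products $Ay$, however long it is observed.

For two laws $\pi_0,\pi_1$ on matrices, let $\Delta_q(\pi_0,\pi_1)$ be the largest total variation distance between the transcripts of a measurable strategy that adaptively requests $q$ products. We need laws with tiny $\Delta_q$ such that $A+A^\top$ has an outlying eigenvalue under one and not under the other.

### 4.1 Few perturbations

Let $d$ be even and $\mathbf h\in[-2,2]^{d/2}$. Let $D_{\mathbf h}$ be block diagonal, with planar rotations whose traces are the entries of $\mathbf h$. Let $\Pi_{\mathbf h}$ be the law of $A=OD_{\mathbf h}O^\top$, with $O$ Haar distributed on the orthogonal group. The eigenvalues of $A+A^\top$ are then the entries of $\mathbf h$.

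For signed measures on matrices, write $\pi\equiv_q\pi'$ if they have the same image under $A\mapsto AV$ for every $V\in\mathbb R^{d\times q}$.

**Lemma 4.2** (Exchange identity). *Let $t_0,\dots,t_q$ be distinct entries of $\mathbf h$, and let $h\in[-2,2]$. Let $\ell_0,\dots,\ell_q$ be the Lagrange weights, so that $Q(h)=\sum_i\ell_iQ(t_i)$ whenever $\deg Q\le q$. Obtain $\mathbf h^{(i)}$ from $\mathbf h$ by replacing one copy of $t_i$ with $h$. Then*
$$\Pi_{\mathbf h}\equiv_q\sum_{i=0}^q\ell_i\,\Pi_{\mathbf h^{(i)}}.$$

If $h$ lies outside the range of $\mathbf h$, every ensemble on the right has an outlier and the ensemble on the left has none. Some weights $\ell_i$ are negative. Averaging over the multiplicities of the $t_i$ cancels almost all of the negative mass, which gives the next result.

**Proposition 4.3.** *Let $0<h_0<h_1\le2$, let $d\ge2q+2$ be even, and put*
$$\ell:=\frac{2(h_1+h_0)}{h_1-h_0}\cdot\frac{T_q(h_1/h_0)}{q+1}.$$
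*There are laws $\pi_0,\pi_1$ on orthogonal $d\times d$ matrices with the following properties. Under $\pi_0$, the spectrum of $A+A^\top$ lies in $[-h_0,h_0]$. Under $\pi_1$, it lies in $[-h_0,h_1]$ and contains $h_1$. Finally,*
$$\Delta_q(\pi_0,\pi_1)\le2\ell\,d^{\,q}\,2^{-\lfloor d/(2q+2)\rfloor/\ell}.$$

### 4.2 Many perturbations

Proposition 4.3 becomes vacuous once $q$ exceeds a multiple of $\log d$. A second ensemble covers the remaining range.

**Proposition 4.4.** *There is an absolute constant $c_0>0$ such that, for large $d$ and $1\le q\le c_0d$, there are laws $\pi_0,\pi_1$ on $d\times d$ matrices of norm at most $2$ with the following properties. Under $\pi_0$, $\|A+A^\top\|\le0.4$. Under $\pi_1$, $\|A+A^\top\|\le1.9$ and $\lambda_{\max}(A+A^\top)\ge1.1$. Finally,*
$$\Delta_q(\pi_0,\pi_1)\le\exp\big(-c_0\log d\cdot\log(d/q)\big).$$

## 5 Upper Bound Results

Both terms of (4.1) are nearly attained, and adaptivity is not needed.

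**Theorem 5.1.** *Let $1\le m\le p$ and $\delta\in(0,1)$. For every $\mathcal D$ and $\mathcal M$, there is an $(\varepsilon,\delta)$-reliable learner whose perturbations are independent uniform unit vectors, provided that*
$$n\ge\Big(k\log\Big(2+\frac{L_\theta B_\theta}\gamma\Big)+\log\frac2\delta\Big)\exp\Big(C\Big[m^4p\rho^{-m}+\log p\cdot\log\frac{2p}m\Big]\Big).$$

The term $m^4p\rho^{-m}$ is bounded for $m\ge2\log_\rho p$. Theorems 4.1 and 5.1 therefore give the table in Section 1. In particular, the base $\rho$ is optimal.

The learner need never observe an expanding direction. It averages a statistic whose *mean* detects whether one exists.

**Lemma 5.2.** *Fix a constant $\eta\in(0,1)$, and let $v_1,\dots,v_m$ be independent uniform unit vectors, with $1\le m\le p$. There are an integer $1\le j\le m$ and a function $\hat F$ of the $v_a$ and the numbers $v_a^\top Rv_{a'}$ with the following properties. Put $\gamma_j:=\gamma/(4j)$. For every symmetric $R$ with $\|R\|\le B$, the mean $F(R):=\mathbb E\hat F$ is nonnegative, and*
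$$F(R)\ge1\ \text{ if }\lambda_{\max}(R)\ge-\gamma_j,\qquad F(R)\le\eta/j\ \text{ if }\lambda_{\max}(R)\le-\gamma+\gamma_j .$$
*Moreover, with $C$ also depending on $\eta$,*
$$|\hat F|\le\exp\big(C[m^4p\rho^{-m}+\log p\cdot\log(2p/m)]\big).$$

## 6 Consequences for Metric Learning

The natural extension of the program in [3] imposes the decrease condition on the span of the observed perturbations. This does not achieve the rates of Theorem 5.1.

**Proposition 6.1.** *For large $p$, there are a system, a distribution and a constant metric $M$ satisfying Assumption 3.1 such that $\mathsf{err}(M)\ge1-1/p$ and the following holds. Take $n\le e^{cp}$ trajectories, each with $m\le p/4$ independent uniform perturbations. With probability at least $3/4$, we have $v^\top R_M(\xi_i,t)v\le-\gamma$ for every $i$, every $t\in[0,T]$, and every unit $v$ in the span of the perturbations at $\xi_i$.*

On the other hand, the hardness concerns the metric itself. A small violation probability on pairs does certify the rate of contraction, at the price of an overshoot of order $\sqrt p$. This follows from the usual random-start argument for the power method.

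**Proposition 6.2.** *Let $p\ge3$ and $\mu_-I\preceq M\preceq\mu_+I$. Suppose that $\mathbb P\{\max_tv^\top R_M(\xi,t)v>0\}\le\varepsilon$ for $\xi\sim\mathcal D$ and an independent uniform unit vector $v$. Then, with probability at least $1-2\varepsilon$ over $\xi$,*
$$\|\Phi_t(\xi)\|\le2\sqrt{p\mu_+/\mu_-}\;e^{-\lambda t}\qquad\text{for all }t\in[0,T].$$

## 7 Conclusion

For pairs of trajectories, the exponential cost of passing from sampled decrease conditions to a true contraction metric cannot be removed. Additional perturbations reduce it at a doubly exponential rate, but a polynomial guarantee needs $\Omega(p)$ of them.

Several questions remain. Our exponents differ by a factor of up to $m^4$ when $m=O(\log p)$, and we have not optimized the dependence on $\varepsilon$. The learner enumerates a net and uses exact observations, so efficient and noise-tolerant versions are open. Finally, the hard systems have unrelated Jacobians in exponentially many regions. Structural assumptions that let a learner combine directions from different trajectories could give better rates.

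## A Proofs for Section 4

We begin with two standard facts and a lemma on adaptivity.

Take the nodes $t_i=h_0\cos(i\pi/q)$, $0\le i\le q$, and a point $h_1>h_0$. The Lagrange weights at $h_1$ have signs $(-1)^i$, and $\ell_0>1$. Interpolating $1$ and $T_q(\cdot/h_0)$ gives
$$\sum_i\ell_i=1,\qquad\sum_i|\ell_i|=T_q(h_1/h_0).\tag{A.1}$$
By the barycentric formula [1, Section 5], the numbers $|\ell_i|(h_1-t_i)$ are proportional to $(\frac12,1,\dots,1,\frac12)$. Hence any two $|\ell_i|$ differ by a factor of at most $2(h_1+h_0)/(h_1-h_0)$. With $\ell$ as in Proposition 4.3,
$$1\le\max_i|\ell_i|\le\ell.\tag{A.2}$$

If $v$ is a uniform unit vector in $\mathbb R^d$ and $E\in\mathbb R^{d\times q}$ has orthonormal columns, the moments of the beta distribution give
$$\mathbb E\|E^\top v\|^{2l}=\prod_{i=0}^{l-1}\frac{q+2i}{d+2i}.\tag{A.3}$$
This is at most $((q+2l)/d)^l$. For $q=1$ it is at most $(2l-1)!!/d^l$.

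**Lemma A.1.** *Let $\pi,\pi'$ be probability laws on $d\times d$ matrices, and let $q\le d$.*

*(a) If $\pi\equiv_q\pi'$, then $\Delta_q(\pi,\pi')=0$.*

*(b) If both laws are invariant under right multiplication by orthogonal matrices, then $\Delta_q(\pi,\pi')$ is at most the total variation distance between the laws of the first $q$ columns.*

*Proof.* It suffices to treat deterministic strategies.

(a) We induct on $q$. The first response has the same law under $\pi$ and $\pi'$. Take regular conditional laws of $A$ given this response. For each rational $V'\in\mathbb R^{d\times(q-1)}$, they give $AV'$ the same law for almost every response. Outside one null set this holds for all rational $V'$, and then for all $V'$ by weak continuity. The induction hypothesis applies to the conditional laws.

(b) By Gram–Schmidt we may assume that the queries $y_1,\dots,y_q$ are orthonormal. Write $A=A'O$, with $A'$ a copy of $A$ and $O$ an independent Haar matrix. Given $A'$ and $Oy_1,\dots,Oy_i$, the next query is determined. Its image $Oy_{i+1}$ is uniform among unit vectors orthogonal to the earlier images. Thus $(Oy_i)_{i\le q}$ is a Haar frame independent of $A'$, and the responses have the law of the first $q$ columns. ∎

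### A.1 Proof of Lemma 4.2

Let $G$ be a standard Gaussian $d\times q$ matrix. We first prove the identity for the law of the pair $(G^\top G,\ G^\top D_{\mathbf h}G)$.

Consider a rotation block with trace $x$ and sine $s$, so that $s^2=1-x^2/4$. Let $g,g'\in\mathbb R^q$ be the corresponding rows of $G$. The block contributes
$$\Big(gg^\top+g'g'^\top,\ \ \tfrac x2(gg^\top+g'g'^\top)+s(g'g^\top-gg'^\top)\Big).$$
Fix a real linear functional of the pair, and put $z=g+\mathrm ig'$. The value of the functional on this contribution is $z^*Kz$, where
$$K=K_0+xK_1+\mathrm isK_2 .$$
Here $K_0,K_1$ are real symmetric, $K_2$ is real skew-symmetric, and all three depend only on the functional. Since $K$ is Hermitian,
$$\mathbb Ee^{\mathrm iz^*Kz}=\det(I-2\mathrm iK)^{-1}.$$
The determinant is a polynomial of total degree at most $q$ in $(x,s)$. Transposition shows that it is even in $s$. It therefore equals a polynomial $Q(x)$ of degree at most $q$, with no zero in $[-2,2]$.

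The blocks are independent, so the characteristic function of the pair is $\prod_aQ(\mathbf h_a)^{-1}$. Replacing $t_i$ by $h$ multiplies it by $Q(t_i)/Q(h)$. Since $\sum_i\ell_iQ(t_i)/Q(h)=1$, the identity holds for the law of the pair.

We now transfer it to $AV$. We may assume that $V$ has orthonormal columns, since every $d\times q$ matrix is such a matrix times a $q\times q$ matrix. Because $G(G^\top G)^{-1/2}$ is a Haar frame, $\Gamma:=V^\top AV$ has the law of
$$(G^\top G)^{-1/2}\,G^\top D_{\mathbf h}G\,(G^\top G)^{-1/2}.$$
So the identity holds for the law of $\Gamma$.

Write $AV=V\Gamma+V_\perp Y$, where the columns of $V_\perp$ complete those of $V$ to an orthonormal basis. Orthogonality of $A$ gives $Y^\top Y=I-\Gamma^\top\Gamma$. Conjugating $A$ by orthogonal maps that fix $V$ preserves its law and rotates $Y$ on the left. Hence, given $\Gamma$, the matrix $Y$ is distributed as $E(I-\Gamma^\top\Gamma)^{1/2}$, with $E$ a Haar $q$-frame in $\mathbb R^{d-q}$. This conditional law does not depend on $\mathbf h$, so the identity holds for $AV$. ∎

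### A.2 Proof of Proposition 4.3

Use the nodes and weights of (A.1). For $N\in\mathbb Z_{\ge0}^{q+1}$, write $|N|=\sum_iN_i$ and define
$$W(N):=\begin{cases}(1+1/\ell)^{\min_iN_i}&\text{if }\min_iN_i\ge1,\\0&\text{otherwise.}\end{cases}$$
For $|N|=d/2$, let $\Pi_N$ be the ensemble with $N_i$ blocks of trace $t_i$. For $|N|=d/2-1$, let $\Pi_N^+$ have these blocks and one more of trace $h_1$. Summing Lemma 4.2 gives
$$\sum_{|N|=d/2}W(N)\Pi_N\ \equiv_q\sum_{|N|=d/2-1}\sigma(N)\Pi_N^+,\qquad\sigma(N):=\sum_i\ell_iW(N+e_i).\tag{A.4}$$

Increasing one coordinate raises $\min_iN_i$ only if that coordinate is the unique minimizer. If $\min_iN_i\ge1$, then (A.1) and (A.2) give
$$\sigma(N)\ge W(N)\big(1-\max_i|\ell_i|/\ell\big)\ge0.$$
If $\min_iN_i=0$, at most one term of $\sigma(N)$ is nonzero, and $|\sigma(N)|\le2\ell$. There are at most $d^q$ vectors $N$ on the right of (A.4). So the negative part $\sigma^-$ has total mass $Z^-\le2\ell d^q$.

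Let $Z$ be the total mass on the left of (A.4). Keeping only a most nearly balanced $N$, and using $(1+1/\ell)^\ell\ge2$, we get
$$Z\ge2^{\lfloor d/(2q+2)\rfloor/\ell}.$$
The positive part $\sigma^+$ has mass $Z+Z^-$. Define
$$\pi_0:=\frac{\sum W(N)\Pi_N}Z,\qquad\pi_1:=\frac{\sum\sigma^+(N)\Pi_N^+}{Z+Z^-},\qquad\pi':=\frac{Z\pi_0+\sum\sigma^-(N)\Pi^+_N}{Z+Z^-}.$$
The laws $\pi_0,\pi_1$ have the stated spectra. By (A.4), $\pi'\equiv_q\pi_1$, so $\Delta_q(\pi',\pi_1)=0$ by Lemma A.1(a). The total variation distance between $\pi_0$ and $\pi'$ is at most $Z^-/Z$. ∎

### A.3 Proof of Proposition 4.4

Set $j=\lfloor(\log d)/12\rfloor$ and $K=\lfloor\sqrt d\rfloor$. Apply (A.1) with degree $j$, $h_0=0.15$ and $h_1=3/2$. The measures
$$\sum_{\ell_i>0}\ell_i\delta_{t_i}\qquad\text{and}\qquad\delta_{3/2}+\sum_{\ell_i<0}|\ell_i|\delta_{t_i}$$
have equal moments through degree $j$. Their common mass is at most $T_j(10)\le20^j\le d^{1/4}$. Let $\nu_0,\nu_1$ be their normalizations.

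Consider
$$A=\frac{G}{30\sqrt d}+\sum_{a=1}^K\sigma_au_aw_a^\top .$$
Here $G$ is a standard Gaussian matrix, $u_a,w_a$ are uniform unit vectors, and the $\sigma_a$ all have law $\nu_0$ or all have law $\nu_1$. These variables are independent. Both resulting laws of $A$ are right invariant.

*Spectra.* The singular values of a $d\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [21, Corollary 5.35]. Its column norms then lie in the same interval. Let $Y$ have the $2K$ columns $u_a,w_a$. It follows that, with probability at least $1-e^{-cd}$,
$$\|G\|\le3\sqrt d,\qquad0.9I\preceq Y^\top Y\preceq1.1I.$$

The sum contributes $Y\Sigma Y^\top$ to $A+A^\top$, where $\Sigma$ has eigenvalues $\pm\sigma_a$. On this event, with $\sigma_*=\max_a|\sigma_a|$,
$$\|A\|\le0.1+1.1\sigma_*,\quad\|A+A^\top\|\le0.2+1.1\sigma_*,\quad\lambda_{\max}(A+A^\top)\ge0.9\sigma_*-0.2.$$
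Under $\nu_0$ we have $\sigma_*\le0.15$. Under $\nu_1$ we have $\sigma_*=3/2$ except with probability $\exp(-Kd^{-1/4})$. Conditioning on these events defines laws $\pi_0,\pi_1$ with the required spectra. It changes each law by at most $\exp(-cd^{1/4})$ in total variation.

*Indistinguishability.* By Lemma A.1(b), it suffices to compare the first $q$ columns under the unconditioned laws. Change the law of one $\sigma_a$ at a time. The other summands are independent noise, so dropping them can only increase the distance at that step.

Put $\vartheta=\sqrt{q/d}$, and assume $\vartheta\le1/4$. Let $\bar w$ consist of the first $q$ coordinates of $w_a$, replaced by zero if their squared norm exceeds $\vartheta$. By Markov's inequality and (A.3) with $l=\lfloor\vartheta d/8\rfloor$, the replacement occurs with probability at most $2^{-l}\le e^{-c\sqrt d}$.

It remains to compare the laws of $G'+30\sqrt d\,\sigma u\bar w^\top$ for $\sigma\sim\nu_0$ and $\sigma\sim\nu_1$, where $G'$ is a $d\times q$ standard Gaussian matrix. Let $\mathcal L_0,\mathcal L_1$ be their densities relative to the law of $G'$. The densities of Gaussian shifts by $S$ and $S'$ have $L^2$ inner product $e^{\langle S,S'\rangle}$. Expanding this exponential, with primes denoting independent copies, gives
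$$\|\mathcal L_0-\mathcal L_1\|_2^2=\sum_{r\ge0}\frac{(900d)^r}{r!}\Big(\int\sigma^r\,d(\nu_0-\nu_1)\Big)^2\,\mathbb E\langle u,u'\rangle^r\,\mathbb E\langle\bar w,\bar w'\rangle^r .$$
Terms with $r\le j$ or $r$ odd vanish. For $r=2l$, (A.3) bounds the two expectations by $(2l-1)!!/d^l$ and $\vartheta^l(2l-1)!!/d^l$. Since $((2l-1)!!)^2\le(2l)!$, the term is at most $4(2025^2\vartheta)^l$.

For small $c_0$ we have $2025^2\vartheta\le\sqrt\vartheta\le1/2$. The sum is then at most $8\vartheta^{j/4}$, and the total variation distance is at most $2\vartheta^{j/8}$. Adding all errors gives
$$\Delta_q(\pi_0,\pi_1)\le2K\vartheta^{j/8}+2Ke^{-c\sqrt d}+2e^{-cd^{1/4}}.$$
For small $c_0$ we also have $K\vartheta^{j/16}\le1$, so the first term is at most $2(q/d)^{j/32}$. The other two terms are smaller than $e^{-\log^2d}$ for large $d$. Decreasing $c_0$ if necessary completes the proof. ∎

### A.4 Proof of Theorem 4.1

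We first place the matrices inside an autonomous system. Set $d=2\lfloor p/4\rfloor$ and $d'=p-1-d$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,T/4]$, equals $1$ on $[T,\infty)$, and satisfies $|\psi'|\le2/T$.

**Lemma A.2.** *Fix $b\in[2\gamma,B-\gamma]$ and let $p$ be large. There are a constant $\mu$, a full-dimensional compact set $X$, metrics $M_\pm$, and maps $\omega:X\to\{\pm1\}^{d'}$ and $\chi:X\to[0,1]$ with the following properties. For uniform $\xi\in X$, the label $\omega(\xi)$ is uniform and independent of $\chi(\xi)$, and $\mathbb P\{\chi(\xi)=1\}\ge1-1/p$.*

*Let $(A_\omega)$ be any family of $d\times d$ matrices with $\|A_\omega\|\le2$ and $\|A_\omega+A_\omega^\top\|\le2$. There is a system, smoothly conjugate to $\dot x=-(\lambda+1)x$, for which the following hold with $A=A_{\omega(\xi)}$.*

*(i) The trajectory from $\xi$ depends on the family only through one product $Ay$. The tangent trajectory from $v$ depends on it only through $Ay$ and one further product $Ay'$. The vectors $y,y'$ are determined by $\xi$ and $v$.*

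*(ii) The residual of $\mu I$ is $L$-Lipschitz in $t$, and*
$$R_{\mu I}(\xi,t)=-bI+b\,\psi(t)\chi(\xi)\operatorname{diag}(0,A+A^\top)+\mathcal E(\xi,t).\tag{A.5}$$
*Here $\|\mathcal E\|\le\gamma/10$, and $\|\mathcal E\|=O(p^{-2})$ if $A$ is orthogonal.*

*(iii) $R_{M_\pm}(\xi,\cdot)$ is a convex combination of $R_{\mu I}(\xi,\cdot)$ and an $L$-Lipschitz function within $\gamma/10$ of $-bI$. When $\chi(\xi)>0$, the weight on $R_{\mu I}$ is $0$ if $\omega_1(\xi)=\pm1$, and is $1$ otherwise.*

*Proof.* Write $\partial_\lambda$ for the time derivative plus $2\lambda$. For a large constant $\mu$, define on $[0,T+1]$
$$U_\mu(\tau):=e^{-2\lambda\tau}\Big(1-\frac b\mu\int_0^\tau e^{2\lambda s}ds\Big),\qquad S(\tau):=\frac b\mu e^{-2\lambda\tau}\int_0^\tau e^{2\lambda s}\psi(s)\,ds,$$
and put $U=U_\mu$. Then $\mu\,\partial_\lambda U=-b$ and $\mu\,\partial_\lambda S=b\psi$. For large $\mu$, extend $U,S$ smoothly to $\mathbb R$ so that:

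- $U>0$ and $|S|\le U/10$;
- $S=0$ on $(-\infty,T/4]$;
- $(U,S)=(e^{-2(\lambda+1)\tau},0)$ for large $|\tau|$.

*The system.* Use coordinates $(\tau,w,y)\in\mathbb R\times\mathbb R^{d'}\times\mathbb R^d$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth and even, zero on $[-\frac12,\frac12]$, and one outside $[-1,1]$. Set $\chi=\prod_i\chi_0(p^5w_i)$ and $\omega=\operatorname{sgn}w$, with $\operatorname{sgn}0=1$.

Define $\alpha,\beta$ by $\alpha\pm\beta=\sqrt{U\pm2\chi S}$. Then
$$\alpha^2+\beta^2=U,\qquad\alpha\beta=\chi S,\qquad|\beta|\le\alpha/5 .$$
Let
$$\Psi(\tau,w,y):=\Big(\int_\tau^\infty\sqrt{U(s)}\,ds,\ \ \sqrt{U(\tau)}\,w,\ \ (\alpha I+\beta A_\omega)y\Big).$$
This map is smooth, because $\beta$ vanishes near every point where $\omega$ changes. It is a diffeomorphism onto $\{x_1>0\}$, because $\alpha I+\beta A_\omega$ is invertible. Define the flow by
$$\varphi_t(\Psi(\tau,w,y)):=\Psi(\tau+t,w,y).$$

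For large $\tau$, the map $\Psi$ equals $\Psi_0:=e^{-(\lambda+1)\tau}\big(\frac1{\lambda+1},w,y\big)$. So the vector field is $-(\lambda+1)x$ for small $x_1>0$, and we extend it by that formula to $x_1\le0$. The map $\Psi\circ\Psi_0^{-1}$, extended by the identity, is the required conjugacy.

Take
$$X:=\Psi\big([0,p^{-3}]\times[-p^{-3},p^{-3}]^{d'}\times[-p^{-8},p^{-8}]^d\big).$$
Near this box $\beta=0$, so $\Psi$ does not depend on the matrices there, and its Jacobian determinant depends only on $\tau$. Hence $w$ is uniform on its cube when $\xi$ is uniform on $X$. This gives the claims about $\omega$, and $\mathbb P\{\chi<1\}\le d'p^{-2}\le1/p$.

*The observations.* For $\xi=\Psi(\tau_0,w,y)\in X$,
$$\Phi_t(\xi)=D\Psi(\tau_0+t,w,y)\,D\Psi(\tau_0,w,y)^{-1}.$$
The second factor does not depend on the matrices, and it maps $v$ to some $(\tau',w',y')$. Applying the first factor to this vector involves only $Ay$ and $Ay'$. This proves (i).

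*The residual.* The diagonal blocks of $D\Psi$ are $-\sqrt U$, $\sqrt UI$ and $\alpha I+\beta A$. Its other blocks, and their first two $\tau$-derivatives, have norm
$$O(\|w\|+\|y\|+\|y\|\,\|\nabla\chi\|)=O(p^{-2}).$$
Since $U(0)=1$ and $\tau_0\le p^{-3}$, we obtain, as functions of $t$ in $C^2[0,T]$,
$$\Phi_t^\top\Phi_t=UI+\operatorname{diag}\big(0,\ \chi S(A+A^\top)+\beta^2(A^\top A-I)\big)+O(p^{-2}).\tag{A.6}$$
Applying $\mu\,\partial_\lambda$ gives (A.5), with
$$\mathcal E=\mu\,\partial_\lambda(\beta^2)\operatorname{diag}(0,A^\top A-I)+O(p^{-2})\qquad\text{in }C^1[0,T].$$
As $\mu\to\infty$, both $S$ and $\beta$ are $O(1/\mu)$ in $C^2[0,T]$. So the first term of $\mathcal E$ is $O(1/\mu)$ in $C^1$, and it vanishes for orthogonal $A$. Choose $\mu$, and then $p$, large enough that $\|\mathcal E\|\le\gamma/10$ and $\|\dot{\mathcal E}\|\le B/T$. Then $\|\dot R_{\mu I}\|\le4b/T+B/T\le L$, which proves (ii).

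*The two metrics.* Before choosing $\mu$, fix a constant $\mu_1$ with $U_{\mu_1}>0$ on $[0,T+1]$. Put $M':=\mu_1(U_{\mu_1}(\tau)/U(\tau))I$. By (A.6),
$$\Phi_t^\top M'\Phi_t=\mu_1U_{\mu_1}(t)I+O(1/\mu)+O(p^{-2})\qquad\text{in }C^2[0,T].$$
For large $\mu$ and $p$, the residual of $M'$ is therefore $L$-Lipschitz and within $\gamma/10$ of $-bI$.

Let $\kappa:\mathbb R\to[0,1]$ be smooth, zero below $-\frac12$ and one above $\frac12$. For $\tau\in[0,T+1]$ set
$$M_\pm:=\kappa(\pm p^5w_1)M'+\big(1-\kappa(\pm p^5w_1)\big)\mu I,$$
and extend these to metrics on $\mathbb R^p$. The coordinates $\tau,w$ are functions of the state that do not depend on the matrices, and $w$ is constant along trajectories. This proves (iii). ∎

We now prove the theorem. Put $q=m+1$, and let $K_0\ge1$ be a large constant.

**Choice of ensembles.** Suppose first that $p\rho^{-m}\ge K_0\log^2p$, so that $m=O(\log p)$. Use Proposition 4.3 and Lemma A.2 with
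$$b=\frac{B+\gamma}2,\qquad h_0=\frac{B-\gamma}{B+\gamma}-\frac1p,\qquad h_1=1+\frac1p.$$
By (1.1), $h_1/h_0=(\rho+\rho^{-1})/2+O(1/p)$. Hence $T_q(h_1/h_0)\le C\rho^m$ and $\ell\le C\rho^m/(q+1)$. For large $K_0$,
$$\log(1/\Delta_q)\ge c\,p\rho^{-m}-C\log^2p\ge(c/2)\,p\rho^{-m}.$$
In this case the first term of (4.1) dominates the second.

Otherwise, use Proposition 4.4 and $b=2\gamma$. Considering $m\le\sqrt p$ and $m>\sqrt p$ separately shows that $p\rho^{-m}\le2K_0\log p\log(p/m)$. Thus in both cases
$$\log(1/\Delta_q)\ge c\big[p\rho^{-m}+\log p\log(p/m)\big].\tag{A.7}$$

In both cases, (A.5) gives the following:

- If $A\sim\pi_0$, then $-BI\preceq R_{\mu I}\preceq-\gamma I$.
- If $A\sim\pi_1$, then $\|R_{\mu I}\|\le B$, and $\lambda_{\max}(R_{\mu I}(\xi,T))>0$ whenever $\chi(\xi)=1$.

In the first case, these inequalities hold with slack $b/p$ before the error $O(p^{-2})$ is added. In the second case, the spectrum under $\pi_0$ lies in $[-2.9\gamma,-1.1\gamma]$. Under $\pi_1$ the norm is at most $5.9\gamma$, and the top eigenvalue at time $T$ is at least $0.1\gamma$ when $\chi=1$.

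**The two hypotheses.** For task (a), draw all $A_\omega$ independently from $\pi_0$, or all from $\pi_1$. Under the first hypothesis $\mu I$ has margin $\gamma$. Under the second, $\mathsf{err}(\mu I)\ge1-1/p$.

For task (b), hypothesis $\pm$ draws $A_\omega$ independently from $\pi_1$ when $\omega_1=\pm1$, and from $\pi_0$ otherwise. By Lemma A.2(iii), $M_\pm$ then has margin $\gamma$, while $\mathsf{err}(M_\mp)\ge(1-1/p)/2>1/3$. Assumption 3.1 holds with $\Theta=\{\pm1\}$ and $L_\theta=B$.

In either task, the outputs of a successful algorithm under the two hypotheses are at total variation distance at least $1/2$.

**Comparing the observations.** The labels $\omega(\xi_i)$ are distinct except with probability at most $n^22^{-d'}$. Condition on initial conditions with distinct labels and on the randomness of the algorithm. Change the laws of the $n$ relevant matrices one at a time. With the other matrices fixed, Lemma A.2(i) makes the algorithm an adaptive strategy that requests at most $q$ products with the matrix being changed. Therefore
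$$\tfrac12\le n\Delta_q+n^22^{-d'}.$$
So $n\ge\min\{1/(4\Delta_q),\,2^{d'/2-1}\}$. Since $d'\ge p/2-1$, (A.7) gives (4.1). ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.2

For $j\ge1$, let $u_j$ be the increasing affine map of $[-B,-\gamma+\gamma_j]$ onto $[-1,1]$. Define
$$P_j:=\tfrac12(1+T_j\circ u_j),\qquad\Lambda_j:=P_j(-\gamma_j).$$
Then $P_j\ge0$ on $[-B,\infty)$, $P_j\le1$ on $[-B,-\gamma+\gamma_j]$, and $P_j\ge\Lambda_j$ on $[-\gamma_j,\infty)$.

The number
$$u_j(-\gamma_j)=1+\frac{2(\gamma-2\gamma_j)}{B-\gamma+\gamma_j}$$
lies between $1+\gamma/B$ and $(\rho+\rho^{-1})/2$, and is within $O(1/j)$ of the latter. Since $T_j(x)=\cosh(j\operatorname{arccosh}x)$ for $x\ge1$,
$$\max\{1+\gamma/(2B),\ c\rho^j\}\le\Lambda_j\le\rho^j.\tag{B.1}$$
We also use the bound $|T_j(u)|\le(2|u|+1)^j$ for complex $u$.

Let $j_0$ be the least $j$ with $\Lambda_j\ge jp/\eta$. By (B.1), $j_0\le C\log p$.

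**Case 1: $m\ge j_0$.** Take $j=j_0$. The function $F(R):=\operatorname{tr}P_j(R)/\Lambda_j$ satisfies the required inequalities, so it remains to estimate it without bias.

Orthonormalize $v_1,\dots,v_m$, and complete them at random to a Haar basis. Let $R_{[s]}$ be the leading $s\times s$ block of $R$ in this basis. The data determine $R_{[s]}$ for $s\le m$.

We claim that $g(s):=\mathbb E\operatorname{tr}P_j(R_{[s]})$ agrees on $\{0,\dots,p\}$ with a polynomial of degree at most $j$. Expand the trace of each power as a sum over index tuples. By permutation invariance, the expectation of a term depends only on which indices coincide. A pattern with $r$ distinct indices occurs $s(s-1)\cdots(s-r+1)$ times, and $r\le j$. This proves the claim.

Put $s_0=\lfloor m/j\rfloor\ge m/(2j)$. Let $c_0,\dots,c_j$ be the Lagrange weights at $p$ for the nodes $0,s_0,\dots,js_0$. Since $g(p)=\operatorname{tr}P_j(R)$, the statistic
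$$\hat F:=\Lambda_j^{-1}\sum_{i=0}^jc_i\operatorname{tr}P_j(R_{[is_0]})$$
has mean $F(R)$. Its weights satisfy
$$\sum_i|c_i|\le\sum_i\frac{(p/s_0)^j}{i!\,(j-i)!}=\frac{(2p/s_0)^j}{j!}\le\Big(\frac{4ep}m\Big)^j .$$
Each trace is at most $pC^j$ in absolute value. Hence $|\hat F|\le\exp(C\log p\log(2p/m))$.

**Case 2: $m<j_0$.** Take $j=m$, and write $P=P_m$ and $\Lambda=\Lambda_m$. Then $\Lambda<mp/\eta$. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $R$. For an integer $r\ge1$, set
$$F(R):=2r\Lambda^{-r}\,[z^r]\prod_{i=1}^p\big(1-zP(\lambda_i)\big)^{-1/2},$$
where $[z^r]$ extracts a Taylor coefficient at zero.

Every factor has nonnegative coefficients, so $F\ge0$. If $\lambda_{\max}(R)\ge-\gamma_m$, a single factor gives $F\ge2r\binom{2r}r4^{-r}\ge1$.

If $\lambda_{\max}(R)\le-\gamma+\gamma_m$, the coefficient is at most $z^{-r}(1-z)^{-p/2}$ for every $z\in(0,1)$. Take $z=\kappa/\Lambda$ with $\kappa:=\sqrt{1+\gamma/(2B)}$. By (B.1), $z\le1/\kappa$, and so
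$$F(R)\le2r\kappa^{-r}e^{Cp/\Lambda}.$$
This is at most $\eta/m$ for $r=\lceil C'(p/\Lambda+m)\rceil$ with $C'$ large. Because $\Lambda<mp/\eta$, this choice satisfies
$$p/\Lambda\le r\le Cm^2p/\Lambda.\tag{B.2}$$

To estimate $F$, we factor $1-zP$ into $m$ linear terms and spend one perturbation on each. The polynomial $P$ vanishes at $h_\circ:=u_m^{-1}(\cos(\pi/m))\in[-B,0]$. Put
$$\tilde R:=\frac{R-h_\circ I}{2B},\qquad\tilde P(x):=P(h_\circ+2Bx).$$
Then $\|\tilde R\|\le1$ and $\tilde P(0)=0$. For a constant $C_1$, we have $|\tilde P(x)|\le(C_1\Lambda)^m$ on the complex disc $|x|\le2\Lambda$.

Let $z_0:=\frac12(C_1\Lambda)^{-m}$. For $|z|=z_0$, the polynomial $1-z\tilde P$ has no zero in that disc. Therefore
$$1-z\tilde P(x)=\prod_{a=1}^m\big(1-\zeta_a(z)x\big),\qquad|\zeta_a(z)|\le\frac1{2\Lambda},\tag{B.3}$$
where we order the roots measurably in $z$.

For a uniform unit vector $v$ and $|\zeta|<1$, we have the classical identity
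$$\mathbb E\big(1-\zeta v^\top\tilde Rv\big)^{-p/2}=\prod_i(1-\zeta\tilde\lambda_i)^{-1/2},\tag{B.4}$$
where $\tilde\lambda_i$ are the eigenvalues of $\tilde R$ and all powers use the principal branch. For real $\zeta$, it follows by integrating $\exp(-x^\top(I-\zeta\tilde R)x/2)$ in polar coordinates. Analytic continuation gives the rest.

Define
$$\hat F:=2r\Lambda^{-r}\operatorname{Re}\frac1{2\pi\mathrm i}\oint_{|z|=z_0}\ \prod_{a=1}^m\big(1-\zeta_a(z)\,v_a^\top\tilde Rv_a\big)^{-p/2}\,\frac{dz}{z^{r+1}} .$$
By independence, (B.4) and (B.3), the product has mean $\prod_i(1-zP(\lambda_i))^{-1/2}$. The branches agree because $\prod_a(1-\zeta_ax)^{-1/2}$ and $(1-z\tilde P(x))^{-1/2}$ are continuous and nonzero on $|x|\le1$, have the same square, and agree at $x=0$. Cauchy's formula now gives $\mathbb E\hat F=F(R)$.

Each of the $m$ factors in the integrand has modulus at most $e^{p/\Lambda}$. Using (B.1) and (B.2),
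$$|\hat F|\le2r\,z_0^{-r}e^{mp/\Lambda}\le\exp(Cm^2r)\le\exp(Cm^4p\rho^{-m}).$$
∎

### B.2 Proof of Theorem 5.1

Apply Lemma 5.2 with $\eta=\varepsilon/(4C_2)$, where $C_2:=2+4LT/\gamma$. Let $W$ be its bound on $|\hat F|$.

Choose a grid $\mathcal T\subset[0,T]$ with spacing at most $\gamma_j/L$ and $|\mathcal T|\le C_2j$. Choose a $(\gamma_j/L_\theta)$-net $\Theta_0\subseteq\Theta$ with $|\Theta_0|\le(1+8jL_\theta B_\theta/\gamma)^k$. For $\theta\in\Theta_0$, define
$$\hat s(\theta):=\frac1n\sum_{i=1}^n\sum_{t\in\mathcal T}\hat F\big(R_{M_\theta}(\xi_i,t)\big),$$
where the $i$th term uses the perturbations at $\xi_i$. The learner returns any $M_\theta$ with $\hat s(\theta)\le\varepsilon/2$, and reports failure if there is none.

The $n$ terms are independent and bounded by $|\mathcal T|W$. By Hoeffding's inequality, with probability at least $1-\delta$ all scores are within $\varepsilon/4$ of their means, provided that
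$$n\ge32\,(|\mathcal T|W/\varepsilon)^2\log(2|\Theta_0|/\delta).$$
The hypothesis of the theorem implies this for large $C$. We work on this event.

If $\lambda_{\max}(R_{M_\theta}(\xi,t))>0$ at some time, then it is at least $-\gamma_j$ at some grid time. Since $F\ge0$, we get $\mathsf{err}(M_\theta)\le\mathbb E\hat s(\theta)$. So any returned metric has error at most $3\varepsilon/4$.

If some member of $\mathcal M$ has margin $\gamma$, then some $\theta\in\Theta_0$ satisfies $R_{M_\theta}\preceq(-\gamma+\gamma_j)I$ on $X\times[0,T]$. Its mean score is at most $|\mathcal T|\eta/j\le\varepsilon/4$, so the learner returns a metric. ∎

## C Proofs for Section 6

### C.1 Proof of Proposition 6.1

Apply Lemma A.2 with $b=2\gamma$ and $A_\omega=\frac34uu^\top$ for one fixed unit vector $u$. Put $\bar u=(0,u)\in\mathbb R^p$. By (A.5), the residual of $M=\mu I$ is within $\gamma/10$ of
$$-2\gamma I+3\gamma\,\psi(t)\chi(\xi)\,\bar u\bar u^\top .$$
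Hence Assumption 3.1 holds and $\mathsf{err}(M)\ge1-1/p$. Also, $v^\top R_Mv\le-\gamma$ for every unit $v$ with $\langle\bar u,v\rangle^2\le0.3$.

The perturbations at $\xi_i$ span a uniformly random $m$-dimensional subspace. Apply (A.3) in dimension $p$ with $l=\lfloor p/100\rfloor$. The projection of $\bar u$ onto this subspace has squared norm above $0.3$ with probability at most $(0.27/0.3)^l=0.9^l$. A union bound over $i$ finishes the proof. ∎

### C.2 Proof of Proposition 6.2

By Markov's inequality, with probability at least $1-2\varepsilon$ over $\xi$, at least half of all unit vectors $v$ satisfy $v^\top R_M(\xi,t)v\le0$ throughout $[0,T]$. Each such $v$ satisfies $\|\Phi_tv\|\le\sqrt{\mu_+/\mu_-}\,e^{-\lambda t}$.

Fix such a $\xi$ and a time $t$, and let $u$ be a top right singular vector of $\Phi_t$. The density of $\langle u,v\rangle$ is at most $\sqrt{p/(2\pi)}$. So the set where $|\langle u,v\rangle|<1/(2\sqrt p)$ has measure below $1/2$, and one of the vectors $v$ above lies outside it. For this vector, $\|\Phi_tv\|\ge\|\Phi_t\|/(2\sqrt p)$, which gives the claim. ∎
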